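# The Price of Random Initialization for Uniform Approximation with Shallow Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive control needs fixed basis functions that approximate an unknown nonlinearity in the supremum norm, and a randomly initialized hidden layer is a common choice. This paper determines how much can be lost by sampling the basis instead of designing it. The targets are all shallow networks with a bounded coefficient sum. We allow any Hölder continuous activation, any input dimension $n\ge2$, and a compact parameter domain whose weights are bounded away from zero. Counts are up to logarithmic factors in the size and the accuracy, errors are up to constant factors, and the competing basis must work on a slightly larger input set.

We first express the size of the best basis through a one-dimensional formula in the activation. For the ReLU with $n\ge3$, accuracy $\varepsilon$ takes $\varepsilon^{-(n-1)}$ functions. We then show that $N$ random neurons match every designed layer of $N$ neurons with bounded output weights, and that $N^{n/(n-1)}$ random neurons match every basis of $N$ functions. The exponent $n/(n-1)$ cannot be lowered, and for $n\ge3$ the ReLU attains it.

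## I. Introduction

Approximate Model Reference Adaptive Control (MRAC) assumes that the plant nonlinearity is uniformly close to a linear combination of known functions [1]. Classical theorems supply such combinations, with a bound on the sum of the coefficients, but their neurons depend on the unknown target [2]. Lekang and Lamperski [3] showed that any such *base approximation* can be transferred to randomly sampled neurons by mollifying its parameters. For a Lipschitz activation, optimizing their bound gives $L_2$ error $\varepsilon$ with order $\varepsilon^{-2(n+2)}$ neurons.

This leaves a design question open. An engineer who knows the activation could place the neurons deliberately, or use a different basis altogether. How much would that save?

Earlier results give rates in particular settings. Supremum norm bounds are known for targets with suitable integral representations or enough smoothness [4], [5], [6]. Sharp or nearly sharp rates in Hilbert norms are known for ReLU powers and for sigmoids [7], [8], [9]. For general features, sharp $L_2$ bounds use leverage score sampling or a compatibility assumption on the sampling law [10], [11]. Lower bounds for arbitrary fixed bases go back to Barron [2], and Siegel and Xu [12] obtained the $L_2$ rate $N^{-(2k+1)/(2n)}$ for the $k$th power of the ReLU. In the supremum norm, general sampling results that ignore the network structure lose a factor $\sqrt N$ in the error [13].

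This paper makes four contributions, under the assumptions of Section III and up to logarithmic factors.

1. Theorem 1 determines the best accuracy of $N$ fixed functions, for every Hölder activation. For the ReLU and $n\ge3$ it is $N^{-1/(n-1)}$, which differs from the $L_2$ rate when $n\ge4$.
2. Theorem 2 shows that designing the hidden layer saves nothing when the output weights must be bounded.
3. Theorem 3 shows that $N^{n/(n-1)}$ random neurons match any basis of size $N$.
4. Theorem 4 shows that this exponent is sharp, both against arbitrary bases and against designed layers with unrestricted output weights.

One sampling law serves all activations, and one draw serves all targets. To our knowledge, none of the four results was known.

Several tools are borrowed. The Fourier identity behind our lower bound is the one underlying the ridgelet transform [14], [15]. Bounding approximate rank by trace norms and random projections is standard [16], [17], and Kashin [18] showed that nonclassical subspaces can beat polynomials in the supremum norm. Symmetry is used to control leverage scores in [10], [19]. Repeated sampling of a residual goes back to Halton [20] and appears in the golfing scheme of Gross [21].

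Sections II and III fix the notation and the setting. Section IV treats the best fixed basis, Section V constructs integral representations, and Section VI gives the results on random layers. Section VII applies them to MRAC, and Section VIII concludes.

## II. Notation

A parameter is $\gamma=(w,b)\in\mathbb R^n\times\mathbb R$. For $x\in\mathbb R^n$ we put $X=(x,1)$, and the neuron with parameter $\gamma$ is $\phi_\gamma(x)=\sigma(\gamma^\top X)$. The Euclidean norm is $|\cdot|$, and $B_x(r)$ is the closed ball with center $x$ and radius $r$. The supremum norm on a set $\mathcal K$ is $\|\cdot\|_{\mathcal K}$, and $\|\cdot\|_p$ is the Lebesgue $L_p$ norm. A hat denotes the Fourier transform. For $\tau:\mathbb R\to\mathbb R$,
$$\|\tau\|_{H^{n/2}}^2=\int(1+\xi^2)^{n/2}|\hat\tau(\xi)|^2d\xi,\qquad [\tau]^2=\int|\xi|^n|\hat\tau(\xi)|^2d\xi .$$

Throughout, $n\ge2$, $\varepsilon\in(0,1/4)$ and $\nu\in(0,1)$. The positive constants $c,C$ may change from line to line. They depend on $n$ and on the sets and numbers fixed in Section III, but not otherwise on $\sigma$.

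## III. Background on Approximation with Fixed and Random Bases

**Assumption 1.** *The sets $\mathcal K,\mathcal K'\subset\mathbb R^n$ are convex bodies with $\mathcal K\subset\operatorname{int}\mathcal K'$. The parameter set $\Upsilon\subset\mathbb R^{n+1}$ is the closure of a bounded connected open set with Lipschitz boundary, and it contains no point with $w=0$. Random parameters are iid with a density $P\ge P_{\min}>0$ on the closed $\lambda$-neighborhood $\Upsilon_\lambda$ of $\Upsilon$, for some $\lambda>0$.*

We shrink $\lambda$ if necessary, so that $\Upsilon_\lambda$ also avoids $w=0$.

**Assumption 2.** *For some $\alpha\in(0,1]$, the activation satisfies $|\sigma(0)|\le1$ and $|\sigma(u)-\sigma(v)|\le|u-v|^\alpha$ whenever $|u-v|\le1$.*

Only the values of $\sigma$ on a bounded interval matter, so every locally Hölder activation qualifies after scaling. For the same reason we may take $\sigma$ constant outside a large fixed interval, and then $\|\sigma\|_\infty\le C$.

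Let $\mathcal I=\{\gamma^\top X:\gamma\in\Upsilon,\ x\in\mathcal K\}$ be the interval of feasible inputs, and define $\mathcal I'$ in the same way from $\mathcal K'$. Since $w\ne0$, we can fix compact intervals $\mathcal J_0,\mathcal J$ such that each of
$$\mathcal I\subset\mathcal J_0\subset\mathcal J\subset\mathcal I'$$
lies in the interior of the next.

A *base approximation* is a finite sum $\sum_i\theta_i\phi_{\gamma_i}$ with $\gamma_i\in\Upsilon$ and $\sum_i|\theta_i|\le\mathcal S$. A linear space approximates all of them within $\mathcal S\varepsilon$ exactly when it approximates each single neuron within $\varepsilon$. The best accuracy of $N$ fixed functions is therefore the Kolmogorov width
$$d_N(\mathcal K)=\inf_{\substack{V\subset C(\mathcal K)\\ \dim V\le N}}\ \sup_{\gamma\in\Upsilon}\ \inf_{v\in V}\|\phi_\gamma-v\|_{\mathcal K}.$$

A layer $\gamma_1,\dots,\gamma_R$ is called *$(\varepsilon,\Lambda)$-accurate on $\mathcal K$* if every $\gamma\in\Upsilon$ has output weights $\vartheta\in\mathbb R^R$ with
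$$|\vartheta|\le\Lambda,\qquad\Big\|\phi_\gamma-\sum_{j=1}^R\vartheta_j\phi_{\gamma_j}\Big\|_{\mathcal K}\le\varepsilon .$$
The value $\Lambda=\infty$ means that the weights are unrestricted. A *designed* layer is any layer with parameters in $\Upsilon$.

Finally, fix an even real Schwartz function $\varphi$ such that $\hat\varphi=1$ on $[-1,1]$, $\hat\varphi=0$ outside $[-2,2]$, and $|\varphi(t)|\le Ce^{-\sqrt{|t|}}$. A Gevrey cutoff of order less than two provides such a $\hat\varphi$. We write $\varphi_M(t)=M\varphi(Mt)$.

## IV. The Best Fixed Basis

### A. What a Good Basis Forces on the Activation

The following inverse estimate drives the paper. It assumes nothing about the form of the basis.

**Lemma 1.** *Let Assumptions 1 and 2 hold, and suppose $d_N(\mathcal K')\le\varepsilon$. For a sufficiently large constant $C_1$, put*
$$L=\log(N/\varepsilon),\qquad M=C_1N^{1/n}L^3,\qquad M'=2C_1N^{1/(n-1)}L^3 .$$
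*Then:*

*(a) $\|\sigma-\sigma*\varphi_M\|_{L_2(\mathcal J)}\le C\varepsilon$.*

*(b) Some $\tau$ with $\|\tau\|_{H^{n/2}}\le C\sqrt N\varepsilon$ satisfies $\|\sigma-\sigma*\varphi_M-\tau\|_{\mathcal J}\le C\varepsilon$.*

*(c) $\|\sigma-\sigma*\varphi_{M'}\|_{\mathcal J_0}\le C\varepsilon$.*

*Proof:* See Appendix II.

*Proof Sketch:* The basis gives a kernel of rank $N$ that is uniformly close to $\sigma(\gamma^\top X)$. Averaging this kernel over the level sets $\gamma^\top X=t$ returns a function uniformly close to $\sigma$. The averaging also converts low rank into $n/2$ derivatives in $L_2$.

### B. Main Result

Define the one-dimensional quantity
$$\kappa_N=\inf\Big\{\|\sigma-q-\tau\|_{\mathcal J}+N^{-1/2}\|\tau\|_{H^{n/2}}\Big\},$$
where $q$ ranges over polynomials of degree at most $N^{1/n}$ and $\tau$ ranges over $H^{n/2}(\mathbb R)$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $N'\ge CN\log^{3n}(N/\varepsilon)$. Then:*

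*i) If $d_N(\mathcal K')\le\varepsilon$, then $\kappa_{N'}\le C\varepsilon$.*

*ii) If $\kappa_N\le\varepsilon$, then $d_{N'}(\mathcal K)\le C\varepsilon$.*

*Proof:* See Appendix II.

**Corollary 1.** *Let Assumption 1 hold with $0\in\operatorname{int}\mathcal I$, and let $\sigma(t)=\max\{t,0\}^a$ with $a>0$. Up to constants and powers of $\log(1/\varepsilon)$, the least $N$ with $d_N(\mathcal K)\le\varepsilon$ is*
$$\varepsilon^{-\max\left\{\frac{n-1}{a},\ \frac{2n}{2a+1}\right\}} .$$

*Proof:* See Appendix II.

**Remark 1.** The second exponent is the $L_2$ exponent, and the first dominates when $n>2a+1$. Polynomials need degree of order $\varepsilon^{-1/a}$, hence dimension $\varepsilon^{-n/a}$. They are therefore never an optimal basis for these classes in the supremum norm.

## V. Mollified Integral Representations

In [3] a neuron is replaced by its average against a narrow bump. We use coefficient functions that are spread out by affine changes of the input. We also need representations for the neurons that occur inside the integral, which leads to the following definition.

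An *$(\varepsilon,\mathcal N)$-chain of depth $T$*, with $\mathcal N\ge1$, is a sequence of compact sets
$$\Upsilon=U_0\subset U_1\subset\dots\subset U_T\subset\Upsilon_\lambda$$
with the following property. For each $t<T$ and $\gamma\in U_t$, there is a function $g$ supported in $U_{t+1}$ such that
$$\Big\|\phi_\gamma-\int g(\zeta)\phi_\zeta\,d\zeta\Big\|_{\mathcal K}\le\varepsilon,\qquad\|g\|_2^2\le\mathcal N,\qquad\|g\|_\infty\le\mathcal N.\tag{1}$$

Under Assumptions 1 and 2, chains come from two sources.

**Lemma 2.** *Suppose a designed layer of $N$ neurons is $(\varepsilon,\Lambda)$-accurate on $\mathcal K'$, with $1\le\Lambda<\infty$. Then for every $T\ge1$ there is an $(\varepsilon,\,CN\Lambda^2T^{n+1})$-chain of depth $T$.*

**Lemma 3.** *Suppose $\|\sigma-\sigma*\varphi_M\|_{\mathcal J_0}\le\varepsilon$, where $M,T\ge1$ and $M\ge CT\log^2(M/\varepsilon)$. Then there is a $(2\varepsilon,\,CM^nT^{n+1})$-chain of depth $T$.*

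*Proof:* See Appendix III.

## VI. Randomly Initialized Approximations

### A. Sampling a Chain

A single Monte Carlo approximation of (1) would take about $\mathcal N/\varepsilon^2$ samples. A chain replaces the factor $\varepsilon^{-2}$ by logarithms.

**Lemma 4.** *Let Assumptions 1 and 2 hold, and suppose there is an $(\varepsilon,\mathcal N)$-chain of depth $T=\lceil C\log(1/\varepsilon)\rceil$. If $R\ge C\mathcal N\log^2(\mathcal N/(\varepsilon\nu))$, then a random layer of $R$ neurons is $(2\varepsilon,1)$-accurate on $\mathcal K$ with probability at least $1-\nu$.*

*Proof:* See Appendix IV.

*Proof Sketch:* Suppose the neurons in $U_{t+1}$ already have approximations. Their integral against $g$ lies in the current span, so only the integral of the residuals has to be sampled. One new batch divides the error by four, up to an additive term of order $\varepsilon$.

### B. Comparison with Designed Layers and Arbitrary Bases

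**Theorem 2.** *Let Assumptions 1 and 2 hold. Suppose a designed layer of $N$ neurons is $(\varepsilon,\Lambda)$-accurate on $\mathcal K'$, with $1\le\Lambda<\infty$. If*
$$R\ \ge\ CN\Lambda^2\log^{n+3}\frac{N\Lambda}{\varepsilon\nu},$$
*then a random layer of $R$ neurons is $(2\varepsilon,1)$-accurate on $\mathcal K$ with probability at least $1-\nu$.*

*Proof:* Apply Lemma 4 to the chain of Lemma 2. ∎

**Theorem 3.** *Let Assumptions 1 and 2 hold, and suppose $d_N(\mathcal K')\le\varepsilon$. If*
$$R\ \ge\ CN^{\frac n{n-1}}\log^{4n+3}\frac N{\varepsilon\nu},$$
*then a random layer of $R$ neurons is $(C\varepsilon,1)$-accurate on $\mathcal K$ with probability at least $1-\nu$.*

*Proof:* We may assume that $\varepsilon$ is small, since otherwise zero output weights suffice. By Lemma 1(c), with $C_1$ large, Lemma 3 applies with frequency $M'$, accuracy $C\varepsilon$ and depth $\lceil C\log(1/\varepsilon)\rceil$. The resulting chain has $\mathcal N\le CN^{n/(n-1)}L^{4n+1}$. Now apply Lemma 4. ∎

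### C. Sharpness

**Theorem 4.** *Let $\mathcal K=B_0(1)$, $\mathcal K'=B_0(2)$ and $\Upsilon=\{1\le|w|\le2,\ |b|\le1/4\}$. Sample uniformly from $\Upsilon_{1/4}$, fix $\eta\in(0,1)$, and let $R=\lfloor\varepsilon^{-n+\eta}\rfloor$. In each of the following cases, the probability that the random layer is $(\varepsilon,\infty)$-accurate on $\mathcal K$ tends to zero as $\varepsilon\to0$.*

*i) The activation is the ReLU.*

*ii) The activation is a suitable $1$-Lipschitz function with $|\sigma(0)|\le1$, depending on $\varepsilon$ and $\eta$. For this activation, a designed layer of $O(\varepsilon^{-(n-1)}\log^{n+4}(1/\varepsilon))$ neurons is $(\varepsilon/\log(1/\varepsilon),\infty)$-accurate on $\mathcal K'$.*

*Proof:* See Appendix V.

**Remark 2.** For the ReLU with $n\ge3$, Corollary 1 gives a basis of about $\varepsilon^{-(n-1)}$ functions, while part i) requires about $\varepsilon^{-n}$ random neurons. So the exponent in Theorem 3 is attained by the ReLU. Part ii) shows that it cannot be lowered for any $n\ge2$, even if the competitor must be a layer with the same activation. It also shows that the dependence on $\Lambda$ in Theorem 2 cannot be dropped.

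## VII. Application

The approximate MRAC scheme in Chapter 12 of [1] treats plants
$$\dot x_t=Ax_t+B\big(u_t+f(x_t)\big),\qquad f:\mathbb R^n\to\mathbb R^\ell .$$
Its approximation hypothesis is that $|f(x)-\Theta^\top\Psi(x)|\le\bar\varepsilon$ on a ball $\mathcal K$, for a known vector function $\Psi$ and an unknown matrix $\Theta$. Under its other hypotheses, the ultimate bound on the tracking error is proportional to $\bar\varepsilon$. See Theorem 2 of [5] for a statement.

Let $\Psi$ collect the neurons of a random layer, and suppose the layer is $(\varepsilon',1)$-accurate on $\mathcal K$, as in Theorem 2 or 3. Suppose also that each component of $f$ is within $\varepsilon_0$, uniformly on $\mathcal K$, of a base approximation with coefficient sum at most $\mathcal S$. Replacing each base neuron by its approximation gives a matrix $\Theta$ with
$$\sup_{x\in\mathcal K}|f(x)-\Theta^\top\Psi(x)|\le\sqrt\ell\,(\varepsilon_0+\mathcal S\varepsilon'),\qquad\|\Theta\|_F\le\sqrt\ell\,\mathcal S .$$

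A single event covers all such plants. The Frobenius norm $\|\Theta\|_F$, which enters the Lyapunov function of the adaptive law, does not grow with the width or with the accuracy.

## VIII. Conclusion and Future Directions

For Hölder activations, and up to logarithmic factors, we determined the size of the best basis and the worst-case price of sampling in the supremum norm. The price is the exponent $n/(n-1)$ against arbitrary bases. It is only logarithmic against designed layers with bounded output weights.

Three limitations suggest further work. For analytic activations all the counts are already polylogarithmic in $1/\varepsilon$, so our comparisons do not separate them. Discontinuous activations and weights near zero are excluded. Finally, we have not tracked how the constants depend on $n$.

## Appendix I. Useful Relations

**Filters.** The decay of $\varphi$ gives
$$\int_{|s|>\delta}|\varphi_M(s)|\,ds\le Ce^{-\sqrt{M\delta}/2}.\tag{2}$$
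Let $u$ be bounded with spectrum in $[-2M,2M]$, where $M\ge1$. Bernstein's inequality gives $\|u^{(j)}\|_\infty\le(2M)^j\|u\|_\infty$. So on any fixed bounded interval, its Taylor polynomial $q$ of degree $\lceil CM\rceil$ satisfies
$$|u-q|\le e^{-M}\|u\|_\infty.\tag{3}$$

**Level set averages of low rank kernels.** For a bounded, compactly supported kernel $a(x,\gamma)$, put
$$(\Pi a)(t)=\iint a(x,w,t-w^\top x)\,dx\,dw .$$
If $a$ has rank at most $N$, then
$$[\Pi a]\le C\sqrt N\,\|a\|_2.\tag{4}$$

To see this, first let $a=u(x)v(w,b)$, and let $\tilde v$ be the Fourier transform of $v$ in $b$. Then $\widehat{\Pi a}(\xi)=\int\hat u(\xi w)\tilde v(w,\xi)\,dw$. The Cauchy–Schwarz inequality and Plancherel's theorem give
$$|\xi|^n|\widehat{\Pi a}(\xi)|^2\le C\|u\|_2^2\int|\tilde v(w,\xi)|^2dw .$$
Integrating in $\xi$ yields $[\Pi a]\le C\|u\|_2\|v\|_2$. For general $a$, apply this to each term of the singular value decomposition. The singular values sum to at most $\sqrt N\|a\|_2$.

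**Affine changes of the input.** Let $\mathcal G$ be the group of invertible $(n+1)\times(n+1)$ matrices whose last column is $(0,\dots,0,1)^\top$. For $G\in\mathcal G$ we have $G^\top X=(x_G,1)$, where $x_G$ is affine in $x$. Thus
$$\phi_{G\gamma}(x)=\phi_\gamma(x_G).\tag{5}$$

Let $\mathcal H_\delta\subset\mathcal G$ be the cube on which all entries of $G-I$ are at most $\delta$ in absolute value. Let $H$ be uniform on $\mathcal H_\delta$, with $\delta$ small. The coordinates of $H\gamma-\gamma$ are independent copies of $\sum_iw_iY_i$, where the $Y_i$ are iid uniform on $[-\delta,\delta]$. Hence for $\gamma\in\Upsilon_\lambda$:

- $H\gamma$ lies in $B_\gamma(C\delta)$ and has density at most $C\delta^{-n-1}$.
- This density is at least $c\delta^{-n-1}$ on $B_\gamma(c\delta)$.

Inversion is a diffeomorphism near $I$, so the law of $H^{-1}$ is at most a constant times the uniform law on $\mathcal H_{2\delta}$. The first property therefore holds for $H^{-1}\gamma$ too.

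**Concentration.** Let $Y_1,\dots,Y_m$ be iid centered vectors in a Euclidean space, with $|Y_i|\le B$ and $\mathbb E|Y_i|^2\le s^2$. By [22],
$$\mathbb P\Big(\Big|\frac1m\sum_iY_i\Big|\ge t\Big)\le2\exp\Big(-\frac{mt^2}{2s^2+2Bt}\Big).\tag{6}$$

We also use the Johnson–Lindenstrauss lemma [23] in its inner product form. Given $J\ge2$ vectors and $m\ge C\log J$, there is a linear map $S$ into $\mathbb R^m$ such that any two of the vectors satisfy
$$|\langle Su,Sv\rangle-\langle u,v\rangle|\le C|u||v|\sqrt{(\log J)/m}.\tag{7}$$

## Appendix II. Proofs of Lemma 1, Theorem 1 and Corollary 1

### Proof of Lemma 1

Put $\sigma^\sharp=\sigma-\sigma*\varphi_M$, so that $\|\sigma^\sharp\|_\infty\le C$. Fix compact intervals $\mathcal J\subset\mathcal J_1\subset\mathcal J_2\subset\mathcal I'$, each in the interior of the next.

The map $(x,\gamma)\mapsto\gamma^\top X$ sends $\operatorname{int}\mathcal K'\times\operatorname{int}\Upsilon$ onto $\operatorname{int}\mathcal I'$. By compactness there is a $\delta_0>0$ such that each $t\in\mathcal J_2$ equals $\gamma_t^\top X_t$, with $B_{x_t}(\delta_0)\subset\mathcal K'$ and $B_{\gamma_t}(3\delta_0)\subset\Upsilon$.

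*Step 1: a low rank kernel for $\sigma^\sharp$.* Choose a space $V$ of dimension at most $N$ and a kernel $A$ such that $A(\cdot,\gamma)\in V$ and $|A(x,\gamma)-\sigma(\gamma^\top X)|\le2\varepsilon$ on $\mathcal K'\times\Upsilon$. By continuity, $A$ can be taken piecewise constant in $\gamma$. For $\gamma\in B_{\gamma_t}(2\delta_0)$, put
$$A^\sharp(x,w,b)=A(x,w,b)-\int_{|s|\le\delta_0}A(x,w,b-s)\varphi_M(s)\,ds .$$
Then $A^\sharp(\cdot,\gamma)\in V$. By (2), $|A^\sharp(x,\gamma)-\sigma^\sharp(\gamma^\top X)|\le C\varepsilon$.

*Step 2: averaging over level sets.* Let $t\in\mathcal J_2$ and $\delta\le\delta_0$. Let $\pi(x,w,b)$ be a product of three standard smooth bump densities centered at $(x_t,\gamma_t)$. We give them radius $\delta$ in $b$ and radius $c\delta$ in $x$ and $w$. Then $\pi\le C\delta^{-2n-1}$.

For small $c$, the function $\rho=\Pi\pi$ is an average of copies of the bias bump, each centered within $\delta/4$ of $t$. It is therefore smooth and supported in $[t-2\delta,t+2\delta]$, and
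$$\rho\le C/\delta,\qquad|\rho'|\le C/\delta^2,\qquad\rho\ge c/\delta\ \text{ on }\ I_t=[t-\delta/4,\,t+\delta/4].$$

Put $\tau_t=\Pi(\pi A^\sharp)$. The kernel $\pi A^\sharp$ has rank at most $N$, so Step 1 and (4) give
$$|\tau_t-\rho\sigma^\sharp|\le C\varepsilon\rho,\qquad[\tau_t]\le C\sqrt N\,\delta^{-n-1/2}\Big(\big\|\sqrt\rho\,\sigma^\sharp\big\|_2+\varepsilon\Big).\tag{8}$$

*Step 3: proof of (a).* Take $\delta=c/L$. Let $S(t)$ be the root mean square of $\sigma^\sharp$ on $I_t$, and let $S^+(t)=\sup_{|t'-t|\le2\delta}S(t')$. Then $\|\sqrt\rho\,\sigma^\sharp\|_2\le CS^+(t)$.

With $\psi=\varphi_{M/2}$, the first part of (8) gives, uniformly on $\mathbb R$,
$$\rho\sigma^\sharp=\psi*(\rho\sigma^\sharp)+(\tau_t-\psi*\tau_t)+O(\varepsilon/\delta).\tag{9}$$
Since $\psi*\sigma^\sharp=0$, the first term on the right equals
$$\int\psi(s)\big(\rho(u-s)-\rho(u)\big)\sigma^\sharp(u-s)\,ds$$
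at the point $u$. The part with $|s|>\delta$ is $O(\varepsilon/\delta)$ by (2). By Minkowski's inequality, the remaining part has root mean square at most $C\delta^{-2}M^{-1}S^+(t)$ on $I_t$.

The second term of (9) has no frequencies below $M/2$, so its $L_2$ norm is at most $CM^{-n/2}[\tau_t]$. Multiply (9) by $\delta$ and take root mean squares on $I_t$. This gives
$$S(t)\le C\varepsilon+C\Big(\frac1{M\delta}+\frac{\sqrt N}{(M\delta^2)^{n/2}}\Big)\big(S^+(t)+\varepsilon\big)\le C\varepsilon+\tfrac12S^+(t),$$
provided $C_1$ is large.

Starting from $t\in\mathcal J_1$, iterate this inequality $\lceil\log_2(1/\varepsilon)\rceil$ times. If the constant in $\delta=c/L$ is small, all points involved stay in $\mathcal J_2$. Since $S\le C$ everywhere, we get $S\le C\varepsilon$ on $\mathcal J_1$. Hence $\|\sigma^\sharp\|_{L_2(\mathcal J_1)}\le C\varepsilon$, which implies (a).

*Step 4: proof of (b).* Use Step 2 again, now with a small constant $\delta$. Choose finitely many $t\in\mathcal J$ so that the sum $\bar\rho$ of the functions $\rho$ is positive on $\mathcal J$ and supported in $\mathcal J_1$. Let $\bar\tau$ be the sum of the corresponding $\tau_t$. By (8) and Step 3,
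$$|\bar\tau-\bar\rho\sigma^\sharp|\le C\varepsilon\bar\rho,\qquad\|\bar\tau\|_2\le C\varepsilon,\qquad[\bar\tau]\le C\sqrt N\varepsilon .$$
Multiply $\bar\tau$ by a fixed smooth, compactly supported function that equals $1/\bar\rho$ on $\mathcal J$. This multiplication is bounded on $H^{n/2}$, and the product is the required $\tau$.

*Step 5: proof of (c).* Since $M'\ge2M$, we have $\sigma-\sigma*\varphi_{M'}=\sigma^\sharp-\sigma^\sharp*\varphi_{M'}$. Write $\sigma^\sharp=\tau+e$. Then $|e|\le C\varepsilon$ on $\mathcal J$, and $|e|\le C\sqrt N$ on $\mathbb R$ because $n\ge2$. By (2), $\|e-e*\varphi_{M'}\|_{\mathcal J_0}\le C\varepsilon$. Finally,
$$\|\tau-\tau*\varphi_{M'}\|_\infty\le C\int_{|\xi|\ge M'}|\hat\tau|\,d\xi\le C(M')^{-(n-1)/2}[\tau]\le C\varepsilon .\qquad\blacksquare$$

### Proof of Theorem 1

For i), use Lemma 1(b) and replace $\sigma*\varphi_M$ by the polynomial in (3). Its degree is at most $CM\le(N')^{1/n}$.

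For ii), choose $q$ and $\tau$ with $\|\sigma-q-\tau\|_{\mathcal J}\le2\varepsilon$ and $\|\tau\|_{H^{n/2}}\le2\sqrt N\varepsilon$. Fix a smooth cutoff $0\le\chi\le1$ that equals one on $\mathcal K$, such that $\gamma^\top X\in\mathcal J$ whenever $\gamma\in\Upsilon$ and $x\in\operatorname{supp}\chi$. Regard functions supported in $\operatorname{supp}\chi$ as functions on a large torus.

Let $F$ be the product Fejér operator of degree $Q=\lceil C\varepsilon^{-2/\alpha}\rceil$. It is a contraction in the supremum norm and in Sobolev norms, and it changes each $\chi\phi_\gamma$ by at most $\varepsilon$. Thus on $\mathcal K$,
$$\phi_\gamma=F\big(\chi\,q(\gamma^\top X)\big)+F\big(\chi\,\tau(\gamma^\top X)\big)+O(\varepsilon).\tag{10}$$
The first term lies in a fixed space of dimension at most $(N^{1/n}+1)^n\le2^nN$.

The map $\tau\mapsto\chi\,\tau(\gamma^\top X)$ is bounded between Sobolev spaces of equal order, uniformly in $\gamma\in\Upsilon$. For integer orders this follows from the chain rule and $|w|\ge c$, and for other orders it follows by interpolation.

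Expand the second term of (10) in a real trigonometric basis that is orthonormal in $H^{n/2}$. Its value at $x$ is then $\langle u_\gamma,v_x\rangle$, where $u_\gamma$ lists the coefficients and $v_x$ lists the values of the basis functions. We have
$$|u_\gamma|\le C\sqrt N\varepsilon,\qquad|v_x|^2\le C\sum_{k\in\mathbb Z^n,\ |k|\le CQ}(1+|k|)^{-n}\le C\log Q .$$

Take a $c\varepsilon^{1/\alpha}$-net of $\Upsilon$. Also take a grid of $CQ^n$ points on which every trigonometric polynomial of degree $Q$ reaches at least half of its supremum norm. Apply (7) to the corresponding vectors, with $m=\lceil CN\log^2(1/\varepsilon)\rceil$.

For $\gamma$ in the net, the trigonometric polynomial $\langle Su_\gamma,Sv_x\rangle-\langle u_\gamma,v_x\rangle$ is $O(\varepsilon)$ on the grid, and hence everywhere. So the $m$ coordinates of $x\mapsto Sv_x$, together with the first space, approximate every neuron in the net within $C\varepsilon$. Assumption 2 extends this to all of $\Upsilon$. The total dimension is at most $N'$. ∎

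### Proof of Corollary 1

Constants here may depend on $a$. Multiply $\sigma$ by a smooth cutoff that equals one on $\mathcal J$. The Fourier transform of the product is $O((1+|\xi|)^{-a-1})$. Split it at the frequencies $M_1=\varepsilon^{-2/(2a+1)}$ and $M_2=\varepsilon^{-1/a}$.

By (3), the low part is within $C\varepsilon$ on $\mathcal J$ of a polynomial of degree $CM_1$. The high part is uniformly $O(\varepsilon)$. The middle part $\tau$ satisfies
$$\|\tau\|_{H^{n/2}}^2\le C\int_{M_1}^{M_2}\xi^{n-2a-2}d\xi\le C\varepsilon^2\max\{M_1^n,M_2^{n-1}\}\log(1/\varepsilon).$$
Theorem 1 ii) now gives the upper bound.

For the lower bound, apply Lemma 1 with $\mathcal K$ as the outer set. Take a slightly smaller inner set whose feasible interval still contains zero in its interior. By homogeneity,
$$(\sigma-\sigma*\varphi_M)(t)=M^{-a}(\sigma-\sigma*\varphi)(Mt).$$
The function $\sigma-\sigma*\varphi$ is nonzero, because $\sigma$ is not smooth. Truncating $\sigma$ as in Section III changes the left side by $O(\varepsilon)$ on $\mathcal J$.

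Parts (a) and (c) therefore give $M^{-a-1/2}\le C\varepsilon$ and $(M')^{-a}\le C\varepsilon$. These are the two required lower bounds on $N$. ∎

## Appendix III. Proofs of Lemmas 2 and 3

### Proof of Lemma 2

Let $\gamma_1,\dots,\gamma_N$ be the designed layer. For $\gamma\in\Upsilon$, let $\theta(\gamma)$ be the admissible output weights of least norm. This choice is measurable.

Put $\delta=c/T$ and
$$U_t=\{H_1^{-1}\cdots H_t^{-1}\gamma:\ H_i\in\mathcal H_\delta,\ \gamma\in\Upsilon\}.$$
For small $c$, every product $G$ of at most $T$ such inverses is close to $I$. In particular $G\Upsilon\subset\Upsilon_\lambda$, and $x_G\in\mathcal K'$ for all $x\in\mathcal K$.

Let $\gamma=G\gamma_0\in U_t$, where $t<T$, $\gamma_0\in\Upsilon$ and $G$ is a product of $t$ inverses. Draw $H$ uniformly from $\mathcal H_\delta$, conditioned on $H\gamma_0\in\Upsilon$. The Lipschitz boundary gives $\operatorname{vol}(\Upsilon\cap B_{\gamma_0}(r))\ge cr^{n+1}$ for small $r$. So by Appendix I, the conditioning event has probability at least $c$.

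Put $G'=GH^{-1}$, so that $G'H\gamma_0=\gamma$. Evaluate the designed approximation of $\phi_{H\gamma_0}$ at $x_{G'}$. By (5),
$$\Big\|\phi_\gamma-\sum_{j=1}^N\theta_j(H\gamma_0)\,\phi_{G'\gamma_j}\Big\|_{\mathcal K}\le\varepsilon .$$

Each $G'\gamma_j$ lies in $U_{t+1}$ and has a density $p_j\le D:=CT^{n+1}$. Taking expectations gives the first inequality of (1), with
$$g=\sum_jg_j,\qquad g_j(\zeta)=\mathbb E\big[\theta_j(H\gamma_0)\,\big|\,G'\gamma_j=\zeta\big]\,p_j(\zeta).$$
Jensen's inequality gives $\|g_j\|_2^2\le D\,\mathbb E[\theta_j(H\gamma_0)^2]$. Hence
$$\|g\|_2^2\le N\sum_j\|g_j\|_2^2\le ND\Lambda^2,\qquad\|g\|_\infty\le ND\Lambda.\qquad\blacksquare$$

### Proof of Lemma 3

Put $\delta=c/T$, and let $U_t$ be the closed $Ct\delta$-neighborhood of $\Upsilon$. For small $c$ we have $U_T\subset\Upsilon_\lambda$, and $\gamma^\top X\in\mathcal J_0$ for all $\gamma\in U_T$ and $x\in\mathcal K$.

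Let $q$ be the polynomial (3) for $\sigma*\varphi_M$. Consider the following space of functions of the parameter:
$$\mathcal V=\operatorname{span}\{\zeta\mapsto q(\zeta^\top X):\ x\in\mathbb R^n\}.$$
Expanding in monomials of $x$ shows that $\dim\mathcal V\le CM^n$. By the identity behind (5), $\mathcal V$ is invariant under $\mathcal G$.

Fix $\gamma\in U_t$ with $t<T$. Let $H$ be uniform on $\mathcal H_\delta$, and let $\mathcal B=B_\gamma(C\delta)$ contain all values of $H\gamma$. Let $\mathsf K$ be the reproducing kernel of $\mathcal V$ in $L_2(\mathcal B)$, extended by zero outside $\mathcal B\times\mathcal B$.

For $v\in\mathcal V$, reproduce the function $v\circ H^{-1}\in\mathcal V$ at the point $H\gamma$. Changing variables and averaging over $H$ gives
$$v(\gamma)=\int g_0(\zeta)v(\zeta)\,d\zeta,\qquad g_0(\zeta)=\mathbb E\big[|\det H|\,\mathsf K(H\gamma,H\zeta)\big].\tag{11}$$
The function $g_0$ is supported within $C\delta$ of $\gamma$.

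Since $\int\mathsf K(\zeta,\zeta)\,d\zeta=\dim\mathcal V$, the density bound of Appendix I gives
$$\mathbb E\,\mathsf K(H\zeta,H\zeta)\le\mathcal N_0:=CM^nT^{n+1}\qquad(\zeta\in\Upsilon_\lambda).$$
Jensen's inequality and the identity $\int\mathsf K(\zeta,\zeta')^2d\zeta'=\mathsf K(\zeta,\zeta)$ now give $\|g_0\|_2^2\le C\mathcal N_0$. The inequality $\mathsf K(\zeta,\zeta')^2\le\mathsf K(\zeta,\zeta)\mathsf K(\zeta',\zeta')$ gives $\|g_0\|_\infty\le C\mathcal N_0$.

Let $\tilde\varphi$ be $\varphi_M$ restricted to $[-\delta,\delta]$, and let $g$ be the convolution of $g_0$ with $\tilde\varphi$ in the bias. Then $g$ obeys the same bounds up to a constant, and it is supported in $U_{t+1}$. Since $\tilde\varphi$ is even,
$$\int g(\zeta)\phi_\zeta(x)\,d\zeta=\int g_0(\zeta)\,(\sigma*\tilde\varphi)(\zeta^\top X)\,d\zeta .$$
By (2), (3) and (11), the right side differs from $(\sigma*\varphi_M)(\gamma^\top X)$ by at most
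$$C\sqrt{\mathcal N_0}\,\big(e^{-\sqrt{M\delta}/2}+e^{-M}\big).$$
The hypothesis on $M$ makes this at most $\varepsilon$. Since $\|\sigma-\sigma*\varphi_M\|_{\mathcal J_0}\le\varepsilon$, the total error is at most $2\varepsilon$. ∎

## Appendix IV. Proof of Lemma 4

We use $T$ batches of $m=\lceil C\mathcal N\log(\mathcal N/(\varepsilon\nu))\rceil$ neurons, and give any remaining neurons weight zero. Let $\mathcal K_0$ be a net of $\mathcal K$ with spacing $c(\varepsilon/\sqrt{Tm})^{1/\alpha}$. In each $U_t$, fix a net with spacing $c\varepsilon^{1/\alpha}$.

We work downward from $t=T$. The induction hypothesis is that every $\zeta\in U_{t+1}$ has weights $\vartheta(\zeta)$ on the vector $\Psi$ of neurons drawn so far. These weights are measurable in $\zeta$ and satisfy
$$|\vartheta(\zeta)|\le1,\qquad\|r_\zeta\|_{\mathcal K_0}\le E_{t+1},\qquad\text{where } r_\zeta=\phi_\zeta-\vartheta(\zeta)^\top\Psi .$$
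At the start there are no neurons, and $E_T=C$.

Condition on the earlier batches and draw $\zeta_1,\dots,\zeta_m$. For a net point $\gamma\in U_t$, take $g$ from (1) and put $Z_i=g(\zeta_i)/P(\zeta_i)$. Then $|Z_i|\le C\mathcal N$ and $\mathbb EZ_i^2\le C\mathcal N$. Terms with $\zeta_i\notin U_{t+1}$ are zero. Approximate $\phi_\gamma$ by
$$\Big(\int g\,\vartheta\,d\zeta-\frac1m\sum_iZ_i\vartheta(\zeta_i)\Big)^{\!\top}\Psi+\frac1m\sum_iZ_i\phi_{\zeta_i}.\tag{12}$$
The error of this approximation is
$$\Big(\phi_\gamma-\int g\,\phi_\zeta\,d\zeta\Big)+\Big(\int g\,r_\zeta\,d\zeta-\frac1m\sum_iZ_ir_{\zeta_i}\Big).\tag{13}$$

By (6), each of the following statements fails with probability at most $2e^{-cm/\mathcal N}$.

- At a given $x\in\mathcal K_0$, the second bracket of (13) is at most $E_{t+1}/4$ in absolute value.
- The vector multiplying $\Psi$ in (12) has norm at most $1/2$.
- The new weights satisfy $\sum_i(Z_i/m)^2\le1/4$.

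For the third statement, apply (6) to $Z_i^2-\mathbb EZ_i^2$, with $B=C\mathcal N^2$, $s^2=C\mathcal N^3$ and deviation $m/8$.

Over all stages and net points there are at most $(CTm/\varepsilon)^C$ such statements. With a large constant in $m$, they all hold with probability at least $1-\nu$.

Give each $\gamma\in U_t$ the weights of a nearest net point, which adds at most $\varepsilon/4$ to the error. The induction hypothesis then holds on $U_t$, with
$$E_t=\tfrac54\varepsilon+\tfrac14E_{t+1}.$$
Consequently $E_0\le\frac53\varepsilon+C4^{-T}\le\frac{11}6\varepsilon$.

The final weights have absolute sum at most $\sqrt{Tm}$. So passing from $\mathcal K_0$ to $\mathcal K$ adds at most $\varepsilon/6$. ∎

## Appendix V. Proof of Theorem 4

Constants here may depend on $\eta$. Write $t_+=\max\{t,0\}$, and let $\sigma_h(t)=(h-|t|)_+$ be the hat function of height $h$.

### A lower bound for random layers

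We claim the following. Let $\sigma$ be the ReLU or $\sigma_h$, and let $R\le h^{-n+\eta/2}$. Then, with probability tending to one as $h\to0$, every function $u$ in the span of the random layer satisfies
$$\|u-\sigma(x_1)\|_{\mathcal K}\ge c_0h.\tag{14}$$

A hat is a combination of three ReLUs. So in both cases
$$u=\sum_ja_j(\ell_j)_+,\qquad\ell_j(x)=\omega_j^\top x+\beta_j,\qquad|\omega_j|=1,$$
with at most $3R$ terms. Measure the distance between two hyperplanes by the distance between their pairs $(\omega,\beta)$, up to sign.

Each pair has a bounded density on the $n$-dimensional manifold $S^{n-1}\times\mathbb R$. The three hyperplanes of one hat are at least $h/3$ apart. Put $r_0=h^{1-\eta/(4n)}$. Except on an event of probability at most $CRr_0^n+CR^2h^{3n}\to0$, we have:

- Every hyperplane is at distance at least $r_0$ from $\{x_1=0\}$.
- Any two hyperplanes are at distance at least $h^3$ from each other.

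*The coefficients are polynomially bounded.* We may assume $\|u\|_{\mathcal K}\le2$, since otherwise (14) holds. Suppose $\{\ell_j=0\}$ meets $B_0(1/2)$, and consider the disc $\{\ell_j=0\}\cap B_0(3/4)$.

On this disc, every other $\ell_i$ has supremum norm at least $ch^3$, since otherwise $\ell_i$ would be within $h^3$ of $\pm\ell_j$. So the set where $|\ell_i|\le r$ covers a fraction at most $Cr/h^3$ of the disc. For $r=ch^3/R$, some point of the disc is therefore farther than $r$ from all other hyperplanes.

At that point, the second difference of $u$ with step $r\omega_j$ equals $a_jr$. Hence $|a_j|\le CRh^{-3}$.

*A test function.* Write $x=(x_1,x')$ and fix an integer $k\ge2$. Choose $\psi\in C_c^\infty(-1,1)$ that is orthogonal to polynomials of degree less than $k$ and satisfies $\int\psi(t)t_+dt=1$. Let $\chi$ be a smooth probability density supported in $|x'|\le1/4$. Put
$$\mu(x)=h^{-1}\psi(x_1/h)\chi(x').$$
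Then $\|\mu\|_1=\|\psi\|_1$, and $|\int\mu\,\sigma(x_1)\,dx|\ge h$ for both activations.

A term $(\ell_j)_+$ whose hyperplane misses $[-h,h]\times\{|x'|\le1/4\}$ is affine there, so it integrates to zero against $\mu$. Write $\omega_j=(\omega_{j,1},\omega_j')$. The separation from $\{x_1=0\}$ gives $2|\omega_j'|+|\beta_j|\ge r_0$. So for small $h$, every remaining term has $|\omega_j'|\ge r_0/4$.

For such a term, a derivative in $x_1$ equals a derivative in $x'$ along the vector $\omega_{j,1}\omega_j'/|\omega_j'|^2$. Integrating by parts $k$ times shows that $x_1\mapsto\int(\ell_j)_+\chi\,dx'$ has $k$th derivative at most $C_kr_0^{-k}$. The vanishing moments of $\psi$ then give $|\int\mu\,(\ell_j)_+dx|\le C_k(h/r_0)^k$. Therefore
$$\Big|\int\mu\,u\,dx\Big|\le C_kR^2h^{-3}h^{k\eta/(4n)}\le h/2$$
for a large fixed $k$ and small $h$. This proves (14).

From now on take $h=4\varepsilon/c_0$. For small $\varepsilon$ we have $\varepsilon^{-n+\eta}\le h^{-n+\eta/2}$. Since $\sigma(x_1)$ is a neuron with parameter in $\Upsilon$, part i) follows.

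### The activation for part ii)

Let $\Delta=c\varepsilon/\log(1/\varepsilon)$ and $m=\lceil C(h/\Delta)^4\log(1/\Delta)\rceil$. Then $m=O(\log^5(1/\varepsilon))$.

There is an odd sequence $(s_j)_{j\in\mathbb Z}$, with $s_j=\pm1$ for $j\ne0$, such that
$$\Big|\frac1m\sum_{i=1}^ms_{j+i}s_{l+i}-\mathbb I\{j=l\}\Big|\le\Big(\frac\Delta h\Big)^2\qquad(|j|,|l|\le3/\Delta).\tag{15}$$
To see this, choose independent random signs for the positive indices. Each average has mean $\mathbb I\{j=l\}+O(1/m)$. It involves at most $2m$ signs, and each sign affects at most four terms. McDiarmid's inequality and a union bound give (15) with positive probability.

Let $s$ be the odd piecewise linear function with $s(j\Delta)=s_j$, and define
$$\sigma=\tfrac12(\sigma_h+\iota s),\qquad0<\iota\le\Delta/2 .$$
This activation is $1$-Lipschitz, and $|\sigma(0)|\le1$.

*The designed layer.* Use the parameters $\pm(\omega,i\Delta)$, where $\omega$ ranges over a $\Delta$-net of $S^{n-1}$ and $1\le i\le m$. For small $\varepsilon$ they lie in $\Upsilon$. Their number is
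$$O(m\Delta^{-(n-1)})=O\big(\varepsilon^{-(n-1)}\log^{n+4}(1/\varepsilon)\big).$$
Since $\sigma(t)-\sigma(-t)=\iota s(t)$, the span of the layer contains every function $s(\omega^\top x+i\Delta)$.

On $\mathcal K'$, each neuron with parameter in $\Upsilon$ is within $C\Delta$ of a function $v(\omega^\top x)$. Here $\omega$ is in the net, and $v$ is the piecewise linear interpolant of a hat on $\Delta\mathbb Z$. Its nodal values satisfy $\sum_j|v_j|\le Ch^2/\Delta$. Put
$$\tilde v(t)=\sum_jv_j\,\frac1m\sum_{i=1}^ms_{j+i}\,s(t+i\Delta).$$
By (15), $|\tilde v-v|\le C\Delta$ at the nodes in $[-3,3]$, and hence on all of $[-2,2]$. The function $\tilde v(\omega^\top x)$ is in the span of the layer. With a small constant in $\Delta$, the layer has the stated accuracy for every admissible $\iota$.

*The random layer.* Every sampled parameter has $|b|<|w|$. So almost surely, each sampled hat has a kink in $\operatorname{int}\mathcal K$ along a hyperplane that no other hat shares. The sampled hats are therefore linearly independent on $\mathcal K$.

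It follows that for fixed $R$, the distance from $\sigma(x_1)$ to the span of the random layer converges almost surely, as $\iota\to0$, to its value at $\iota=0$. By (14), that value is at least $c_0h/2=2\varepsilon$ with probability tending to one. Choosing $\iota$ small enough for each $\varepsilon$ proves part ii). ∎
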